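# DIMENSION REDUCTION BY DESIGN: ORACLE OPTIMALITY IN POLYNOMIAL TIME FOR CONDITIONAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

A conditional density with many covariates can be estimated well once the covariates that matter are found, but finding $s$ interacting covariates among $m$ by inspection takes about $m^s$ steps. This article shows that the search can be avoided if the statistician sets the predictors in a vanishing fraction of the runs, before any response is seen. For every bounded conditional density, and a known design density bounded above and below, the suggested estimator mimics a blockwise-shrinkage oracle with leading constant tending to one and an explicit remainder for each interaction. Its computing time is a fixed power of the sample size $n$, whatever $m$ and $s$ are. The required amount of control is also found. Under a uniform design, with periodic Sobolev smoothness $\alpha$, fixed $s$ and $\log m=n^{o(1)}$, the estimator is sharp minimax with only $n^\gamma$ controlled runs if $(4\alpha+1)/(4\alpha+2s+2)<\gamma<1$. This exponent cannot be lowered, even by a sequential design, for procedures that read $o(m)$ covariates of the remaining data or that access those data through suitably few statistical queries.

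KEY WORDS: Blockwise shrinkage; Controlled experiment; Curse of dimensionality; Fractional factorial design; Oracle inequality; Pinsker constant; Statistical query.

## 1. INTRODUCTION

A response $Y\in[0,1]$ is observed together with a predictor $X=(X_1,\dots,X_m)$ whose covariates may be continuous or categorical. The aim is to estimate the conditional density $f(y|x)$ under the mean integrated squared error (MISE). Hall, Racine and Li (2004) showed that cross-validation removes covariates that are independent of everything relevant. Our benchmark is the article of Efromovich (n.d.), referred to as E. For a controlled experiment, E splits $f$ into one component for each subset of covariates, lets an oracle shrink every component blockwise, and constructs an estimator that matches the oracle. This combines dimension reduction under conditional independence with optimal smoothing.

E presents the method for three covariates, and so for eight components. With $m$ covariates there are $2^m$ components, and about $m^s$ of them have order $s$. An example shows why a shortcut is hard to find. Let $X$ be uniform on $[0,1]^m$ and
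$$f(y|x)=1+a\cos(2\pi y)\prod_{i\in T}\cos(2\pi x_i),\qquad |T|=s,\quad 0<a<1. \tag{1}$$
The response is independent of any group of covariates that omits a single member of $T$. A stepwise search therefore gets no hint until it has guessed all of $T$. Learning a sparse parity from noisy examples reduces to estimating (1) (see Remark 1), and all known algorithms for that problem take time $m^{\Omega(s)}$.

In a controlled experiment the statistician may choose the predictors, and this article puts that freedom to use. We add $N\le n$ *screening runs* to $n$ *ordinary runs* with i.i.d. predictors. All screening runs are planned in advance. There are three results.

First, for every bounded $f$ and a known design density bounded above and below, an estimator computed in $n^{c_0}$ operations mimics the blockwise oracle. Here $c_0$ is an absolute constant, and the leading constant of the oracle inequality tends to one. With $N$ of order $n/\log n$, locating an interaction of order $s$ costs $4^sn^{-1}\log m$ times a fixed power of $\log n$. No sparsity, smoothness or minimal signal strength is assumed.

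Second, under a uniform design the estimator attains the Pinsker constant over periodic Sobolev classes of densities with a fixed number of relevant covariates. It does not know that number or the smoothness, and $\log m$ may grow as a power of $n$. No estimator does better, even with a sequential design and knowledge of the relevant covariates.

Third, we find how much control is needed. For smoothness $\alpha$ and $\log m=n^{o(1)}$, the critical number of screening runs is $n^{\gamma_*}$, where
$$\gamma_*=\frac{4\alpha+1}{4\alpha+2s+2}. \tag{2}$$
For two derivatives and five relevant covariates $\gamma_*=9/20$, so fewer than $n^{1/2}$ controlled runs suffice. If $m$ grows faster than every power of $n$, necessity is proved for all estimators computed in $n^{O(1)}$ operations. For smaller $m$ it is proved under the restrictions on data access stated in Section 5.

Let us relate this to earlier work. Sharp minimax estimation of a conditional density in fixed dimension is due to Efromovich (2007), in the tradition of Pinsker (1980). For regression and white noise with many covariates, Comminges and Dalalyan (2012), Dalalyan, Ingster and Tsybakov (2014) and Yang and Tokdar (2015) obtain selection conditions and minimax rates by procedures that search or average over subsets. The greedy methods of Lafferty and Wasserman (2008) and Nguyen, Lacour and Rivoirard (2021) are fast. They give nearly optimal pointwise rates in moderate dimension under additional conditions on the target. DeVore, Petrova and Wojtaszczyk (2011) and Tyagi and Vybíral (2019) recover functions of few variables, or their sums, from chosen function values. Cevher et al. (2017) recover block-sparse spectra by sequential sampling. To our knowledge, no earlier estimator is sharp minimax in a running time whose exponent is free of $s$, and the threshold (2) is new.

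The design uses known ingredients. Recombining two random points is familiar from sensitivity analysis (Sobol' 2001) and junta testing (Blais 2009). Large coefficients on a binary cube are located by the method of Goldreich and Levin (1989), in a nonadaptive coded form close to that of Feldman (2007). Runs are spread over scales by Levin's work-investment strategy (Goldreich 2017).

Section 2 introduces the oracle, and Section 3 describes the design and the estimator. Section 4 presents the oracle inequality. Section 5 treats sharp minimaxity and the necessary amount of control. Proofs are in the Appendix.

## 2. ORACLE METHODOLOGY

Let the $i$th covariate take values in a probability space with measure $\nu_i$, for instance $[0,1]$ or a finite set with the uniform measure. Set $\nu=\nu_1\times\dots\times\nu_m$, and let $\|\cdot\|$ be the norm of $L_2(dy\times\nu)$. Euclidean norms and cardinalities are denoted by $|\cdot|$. Throughout, $m\ge3$ and $\ell:=\lceil\log_2n\rceil$.

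Any combination of covariate values may be used in a screening run. Given the predictors, responses are independent, and the same $f$ governs both kinds of runs. Ordinary predictors have density $p$ with respect to $\nu$.

The hierarchy of dimension reductions is the orthogonal expansion
$$f=1+\sum_{T\subset\{1,\dots,m\}}f_T, \tag{3}$$
where $f_T$ depends only on $y$ and $x_T=(x_i,\ i\in T)$ and integrates to zero in each of these arguments. Put $e_T:=\|f_T\|^2$.

For the response we use the functions $2^{1/2}\cos(2\pi ry)$ and $2^{1/2}\sin(2\pi ry)$ of frequency $r\ge1$. Let $\varphi_D(y)\in\mathbb R^{2D}$ collect those with $r\le D$, and let $e_T(D)$ be the part of $e_T$ carried by these frequencies. For each covariate, fix an orthonormal system of zero-mean functions with at most two functions assigned to each frequency $r\ge1$. Examples are the cosine system, the trigonometric system, and any system of contrasts for a categorical covariate.

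A *band* is a nonempty set of all integers in an interval $[(1+1/\ell)^{j-1},(1+1/\ell)^j)$, $j\ge1$. To form a *block* $B$ of the component $T$, choose one band for the response and one for each $i\in T$, and take all products of the corresponding functions. As a cutoff, we retain only nonempty blocks with $\prod(1+r)\le n$, where the product is over the largest frequencies of the chosen bands. In particular, retained blocks have $|T|<\ell$.

Since $\sum_{r\ge1}(1+r)^{-2}<1$, at most $n^2$ frequency vectors of a given component satisfy the cutoff. Thus a component has at most $n^2$ blocks and $n^3$ functions.

Let $\psi_B$ be the vector of the $L_B$ functions in $B$. Let $\theta_B$ be the corresponding vector of Fourier coefficients of $f$, and put $e_B:=|\theta_B|^2$. In an ordinary run, $W_B:=\psi_B(Y,X)/p(X)$ has mean $\theta_B$, and
$$v_B:=E|W_B|^2=\int|\psi_B|^2p^{-1}\,dy\,d\nu .$$
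This number does not depend on $f$, because $|\psi_B|^2$ does not depend on $y$. It equals $L_B$ when $p\equiv1$.

The oracle knows $f$ and multiplies the sample mean of each $W_B$ by the best constant. Define
$$R_n(f):=\|f-1\|^2-\sum_T\Gamma_T,\qquad \Gamma_T:=\sum_{B\text{ of }T}\frac{e_B^2}{e_B+v_B/n}. \tag{4}$$
Equivalently, $R_n(f)$ is the energy outside the blocks plus
$$\sum_B\min_{0\le\mu\le1}\big[(1-\mu)^2e_B+\mu^2v_B/n\big].$$
The exact total variance of a block is $(v_B-e_B)/n$, so $R_n(f)$ differs from the oracle's MISE by at most $\|f\|^2/n$. We call $R_n(f)$ the oracle's risk and $\Gamma_T$ its *gain* from the component $T$.

## 3. DESIGN AND ESTIMATOR

Two tools are needed. The first is an estimate of energy. Let $W$ be a random vector with known $v=E|W|^2$, and suppose that $100\ell$ independent batches of $P\ge2$ i.i.d. copies are available. In each batch, average $\langle W_a,W_b\rangle$ over all pairs $a\ne b$. Let $\hat e$ be the median of these averages, and set
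$$\bar e:=\hat e\,I\big(\hat e>(\ell v)^{1/2}/P\big). \tag{5}$$

The second tool is a code. There are absolute constants $\rho,C>0$ and binary words $w(1),\dots,w(m)\in\mathbb F_2^M$, with $\ell\log m\le M\le C\ell\log m$, that have the following property. Any set $T$ with $|T|\le\ell$ can be recovered, in time polynomial in $M$, from any word differing from $w(T):=\sum_{i\in T}w(i)$ in at most $\rho M$ places.

To construct the code, identify the covariates with distinct nonzero elements $\beta_i$ of the field with $2^{\lceil\log_2(m+1)\rceil}$ elements. The sums $\sum_{i\in T}\beta_i^j$, $j\le2\ell$, form a BCH syndrome, from which $T$ is found in time polynomial in $\ell\log m$ (Dodis et al. 2008, sec. 6). Encode the syndrome by a binary linear code of constant rate that corrects a constant fraction of errors in polynomial time (Justesen 1972).

**Screening design.** The design consists of independent *plots*. A plot of size $P$, where $P$ is a multiple of $M$, is generated as follows.

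1. Draw independent points $x^0,x^1$ from $\nu$. For $\sigma\in\mathbb F_2^m$, let $x^\sigma$ have coordinates $x_i^{\sigma_i}$. Every run of the plot is made at some $x^\sigma$.
2. Draw independent uniform $h_1,\dots,h_m\in\mathbb F_2^\ell$ and $b_1,\dots,b_m\in\mathbb F_2$.
3. Make $P$ runs with label $r=0$, and $P/M$ runs with each label $r=1,\dots,M$. For each run draw a uniform $t\in\mathbb F_2^\ell$ and set
$$\sigma_i=\langle h_i,t\rangle+b_i+w_r(i), \tag{6}$$
where $w_r(i)$ is the $r$th bit of $w(i)$ and $w_0(i):=0$.
4. Make $100\ell$ batches of $P$ confirmation runs, each run with its own uniform $\sigma$.

For each label, step 3 samples from a regular two-level fractional factorial. Put $N_0:=N/(102\ell^2)$. For each $j=0,\dots,\ell-1$, take $\lfloor N_0/(2^jM)\rfloor$ plots of size $2^jM$. This uses at most $N$ runs. Many small plots detect an interaction that is strong on a small set, while a few large plots detect one that is weak but widespread.

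**List of interactions.** Write $\chi_T(\sigma):=(-1)^{\sum_{i\in T}\sigma_i}$, and start with $\mathcal L=\{\emptyset\}$. For every plot, every $\omega\in\mathbb F_2^\ell$ and every $D\in\{1,2,4,\dots,4^\ell\}$, do the following.

Let $\hat S_r$ be the average of $(-1)^{\langle\omega,t\rangle}\varphi_D(Y)$ over the runs with label $r$. Apply the decoder to the word
$$\big(I(\langle\hat S_0,\hat S_r\rangle<0),\ r=1,\dots,M\big). \tag{7}$$
If it returns a set $T$ with $|T|\le\ell$, compute (5) from the plot's confirmation runs with $W=\chi_T(\sigma)\varphi_D(Y)$ and $v=2D$. Add $T$ to $\mathcal L$ if $\bar e>0$.

**Estimator.** Set aside $100\ell$ batches of $P_*:=\lfloor n/(100\ell^2)\rfloor$ ordinary runs, and let $\bar e_B$ be the statistic (5) for $W_B$. Let $\tilde\theta_B$ be the mean of $W_B$ over the other ordinary runs. Define
$$\hat f:=1+\sum_{T\in\mathcal L}\ \sum_{B\text{ of }T}\hat\mu_B\langle\tilde\theta_B,\psi_B\rangle,\qquad \hat\mu_B:=\frac{\bar e_B}{\bar e_B+v_B/n}. \tag{8}$$
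Neither the design nor the estimator uses any information about $f$.

In statements about computing time, one operation is an arithmetic step, the reading of a data entry, or the evaluation of a basis function, of the design density or of $v_B$. Writing down the settings of all covariates in the screening runs is a separate task, which takes $m\,n^{O(1)}$ steps.

## 4. ORACLE INEQUALITY

**Assumption 1.** *The conditional density satisfies $f(y|x)\le C_1$ for all $y$ and $x$.*

**Assumption 2.** *The design density of the ordinary runs is known, and $C_1^{-1}\le p\le C_1$.*

In this section $1\le N\le n$ and $n\ge n_0$. Unless stated otherwise, $n_0$ and the positive constants $c,C$ depend only on $C_1$. The constant $c_0$ is absolute.

**Theorem 1. (Oracle inequality.)** *Under Assumptions 1–2, the estimator (8) is computed in at most $n^{c_0}$ operations, and*
$$\begin{aligned}E\|\hat f-f\|^2\le{}&(1+2/\ell)R_n(f)+C\sum_B\min\Big(e_B,\frac{\ell^5}{n}\Big)\\&+C\sum_T\min\Big(e_T,\frac{4^{|T|}\ell^8\,n\log m}{N^2}\Big)+\frac Cn .\end{aligned} \tag{9}$$

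The first sum is the cost of estimating the shrinkage weights, and the second is the cost of locating the interactions. A component that is absent from $f$ contributes nothing to either sum.

For example, let $N=\lfloor n/\ell\rfloor$ and let $f$ have $k$ nonzero components of order at most $s$, overlapping in any way. Then the second sum is at most $Ck4^s\ell^{10}n^{-1}\log m$. For polynomial $m$, the cost per component tends to zero even when $s$ is a small multiple of $\log n$.

Assumption 2 becomes restrictive when $m$ is large. Under conditional independence it is needed only for the relevant covariates. Let $\hat S$ be the union of the sets in $\mathcal L$. Apply (8) to the ordinary observations of $(Y,X_{\hat S})$, using the marginal design density of $X_{\hat S}$ and all subsets of $\hat S$ as the list. Truncate the result to $[0,n]$ and call it $\check f$. If $|\hat S|>\ell$ or the construction is undefined, put $\check f:=1$. Define
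$$\Delta(N,H):=(H^{1/2}/N)^{4\alpha/(4\alpha+1)}+H/N. \tag{10}$$

**Theorem 2. (Collinear covariates.)** *Let Assumption 1 hold, and let $f(y|x)$ depend on $x$ only through $x_S$, where $|S|\le s\le\ell$. Suppose that for some $\alpha,Q>0$*
$$\sum_T[e_T-e_T(D)]\le QD^{-2\alpha},\qquad D=1,2,\dots. \tag{11}$$
*Let the ordinary predictors have any known distribution whose marginal on $S$ has a density between $C_1^{-1}$ and $C_1$. Let $R_n^S(f)$ be the risk (4) of the oracle that observes only $(Y,X_S)$. Then $\check f$ is computed in at most $n^{c_0}$ operations, and*
$$E\|\check f-f\|^2\le(1+4/\ell)R_n^S(f)+C\ell^4\Delta(N,\log m)+C\ell^{2s+8}/n, \tag{12}$$
*where $C$ depends on $C_1,s,\alpha,Q$.*

Here the irrelevant covariates may even duplicate relevant ones. Condition (11) requires smoothness only in the response. The first term of (10) is a univariate testing rate, and its exponent does not involve $s$.

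Both theorems rest on the following property of the design. Set
$$\tau_s(D):=2^s\ell^3\,[\log m+(D\log m)^{1/2}]/N .$$

**Theorem 3. (Screening.)** *Let Assumption 1 hold.*

(a) *For every $T$ with $|T|\le\ell$ and every integer $1\le D\le n^2$,*
$$\Pr(T\notin\mathcal L)\le2\exp\{-c\,e_T(D)/\tau_{|T|}(D)\}. \tag{13}$$

(b) *With probability at least $1-n^{-10}$, every nonempty member of $\mathcal L$ is contained in a set $V$ with $e_V>0$.*

(c) *The list has at most $n^3$ members and is computed in at most $n^{c_0}$ operations.*

## 5. SHARP MINIMAXITY AND THE NECESSARY AMOUNT OF CONTROL

In this section $\nu$ is uniform on $[0,1]^m$, $p\equiv1$, and trigonometric systems are used for all covariates. Fix $s\ge1$ and $\alpha,Q>0$. Let $m\ge s$ and $d:=s+1$.

Let $\mathcal W$ be the class of conditional densities $f\le2$ that depend on at most $s$ covariates and whose Fourier coefficients in $(y,x)$ satisfy $\sum_k|k|^{2\alpha}|\theta_k|^2\le Q$, where $k$ runs over integer frequency vectors. With $V_d$ denoting the volume of the unit ball in $\mathbb R^d$, the Pinsker risk is
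$$\Psi_n:=\Big[\frac{Q(2\alpha+d)}{d}\Big]^{d/(2\alpha+d)}\Big[\frac{\alpha V_d}{(\alpha+d)n}\Big]^{2\alpha/(2\alpha+d)}. \tag{14}$$
Constants may now depend on $s,\alpha,Q$. All $o(1)$ terms are uniform in $m$ and $N$.

**Theorem 4. (Sharp risk.)** (a) *For $1\le N\le n$,*
$$\sup_{f\in\mathcal W}E\|\hat f-f\|^2\le(1+o(1))\Psi_n+C\ell^3\Delta(N,\log m). \tag{15}$$

(b) *For any design of $n$ runs, sequential or not, any estimator has maximal MISE over $\mathcal W$ at least $(1+o(1))\Psi_n$. This remains true if the relevant covariates are known.*

We next show that the second term of (15) is unavoidable, up to logarithmic factors, unless the ordinary data are searched extensively. Consider a procedure that has unlimited computing power and makes $N\ge1$ controlled runs, possibly sequentially. At any time it may also consult the ordinary data, in one of two ways.

- *Type I.* It reads the responses and at most $K$ adaptively chosen covariates of an ordinary sample of any size. Put $K':=\binom Ks$.
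- *Type II.* It makes at most $K$ adaptively chosen statistical queries (Kearns 1998). A query is a function $q(y,x)\in[-1,1]$, and the answer is any number within $\delta$ of its expectation in an ordinary run. Put $K':=K\delta^{-2}$. The maximal MISE is taken over admissible answers as well.

**Theorem 5. (Lower bound.)** *Let $H:=\log[\binom ms/(K'+1)]\ge9$. Every procedure of Type I or II has maximal MISE over $\mathcal W$ at least $c\min\{1,\Delta(N,H)\}$.*

If, for instance, $K'\le m^{s/2}$, then $H$ is of order $\log m$, and the bound matches the second term of (15) up to the factor $\ell^3$. Comparing exponents in Theorems 4 and 5 gives the following result. Its second assertion in (a) uses Theorem 5 with $K=0$ and $2n$ controlled runs.

**Corollary 1.** (a) *Let $N=\lfloor n/\ell\rfloor$ and $\log m\le n^\beta$ with $\beta<d/(2\alpha+d)$. Then $\hat f$ is sharp minimax over $\mathcal W$ among all estimators and all designs of $n+N$ runs. If $\log m\ge n^\beta$ with $\beta>d/(2\alpha+d)$, then no design of $2n$ runs permits the rate $\Psi_n$.*

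(b) *Let $N=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$, and let $m\to\infty$ with $\log m=n^{o(1)}$. If $\gamma>\gamma_*$, then $\hat f$ is sharp minimax in the same sense. If $\gamma<\gamma_*$, then the maximal MISE exceeds $\Psi_n$ by a positive power of $n$ for every Type I procedure with $K=o(m)$ and every Type II procedure with $K\delta^{-2}=o(m^s)$.*

When $m$ grows faster than every power of $n$, any estimator computed in $n^{O(1)}$ operations, including $\hat f$, is of Type I with $K=o(m)$. In that regime the threshold (2) holds without any unproved complexity assumption.

**Remark 1.** For polynomial $m$, Theorem 5 does not cover all fast algorithms. For $N=0$, the following reduction gives evidence that the difficulty persists. In the noisy parity problem one observes uniform signs $z_1,\dots,z_m$ and a sign $z_0$ with conditional mean $a\prod_{i\in T}z_i$. Draw $X_i$ from the density $1+z_i\cos(2\pi x)$ and $Y$ from $1+z_0\cos(2\pi y)$. The result is an ordinary run from (1), which belongs to $\mathcal W$ for small $a$, and a consistent estimate reveals $T$. Known algorithms for noisy parities, such as that of Valiant (2015), take time $m^{\Omega(s)}$.

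## CONCLUSION

An oracle that performs dimension reduction looks at all subsets of covariates, and a direct imitation inherits the cost of that search. A nonadaptive screening experiment removes this cost and preserves the oracle's leading constant. For the Sobolev classes of Section 5, the risk is the Pinsker risk in the number of ordinary runs plus a univariate testing rate in the number of controlled runs. Under the stated restrictions on data access, the second term is necessary up to logarithmic factors.

The constants and powers of $\log n$ have not been optimized, and no claim is made about small samples. It remains open whether the factor $4^{|T|}$ in (9) can be replaced by a polynomial in $|T|$.

## APPENDIX: PROOFS

Constants $c$ and $C$ may change from line to line. We often use $\int f^2(y|x)\,dy\le C_1$.

**Lemma A.1.** *Suppose that $E\{WW^\top\}\le C_1^2I$ and $v=E|W|^2\ge C_1^{-1}$. Put $e:=|EW|^2$ and $u:=v^{1/2}/P$. For $n\ge n_0$, with probability at least $1-n^{-18}$ the statistic (5) satisfies:*

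(i) *$\bar e=0$ if $e\le u$;*

(ii) *$\bar e>0$ if $e\ge2\ell^{1/2}u$;*

(iii) $(\bar e-e)^2\le C\min(e^2,\ e/P+\ell v/P^2)$.

**Proof of Lemma A.1.** Let $\theta$ and $\Sigma$ be the mean and the covariance matrix of $W$. The average in one batch has mean $e$ and variance
$$\frac{4\theta^\top\Sigma\theta}{P}+\frac{2\,\mathrm{tr}\,\Sigma^2}{P(P-1)}\le C(e/P+u^2).$$
It deviates from $e$ by more than two standard deviations with probability at most $1/4$. By Hoeffding's inequality, outside an event of probability $\exp(-100\ell/8)\le n^{-18}$,
$$(\hat e-e)^2\le C(e/P+u^2)\le C(eu+u^2).$$

If $e\le u$, then $\hat e\le Cu\le\ell^{1/2}u$. This gives (i), and also (iii) in this case.

If $e>u$, then $|\hat e-e|\le C(eu)^{1/2}$. This is at most $Ce$, and it is less than $e/2$ when $e\ge2\ell^{1/2}u$. Hence (ii) holds and $|\bar e-e|\le Ce$. Finally, $|\bar e-e|\le|\hat e-e|+\ell^{1/2}u$, which completes (iii). Lemma A.1 is proved.

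**Proof of Theorem 3.** For (a) we may take $T\ne\emptyset$. Rounding $D$ up, we may also assume that it is a power of two.

*Step 1. Energy seen by a plot.* Given $x^0,x^1$, write the Walsh expansion
$$f(y|x^\sigma)=\sum_U\chi_U(\sigma)g_U(y),\qquad G_U:=\int g_U(y)\varphi_D(y)\,dy .$$
By Parseval's identity, $\sum_U|G_U|^2\le C_1$. Substituting (3), we get almost surely
$$g_T(y)=\sum_{V\supseteq T}2^{-|V|}\sum_{\sigma\in\mathbb F_2^V}\chi_T(\sigma)f_V(y,x_V^\sigma).$$
Of any two different terms in this sum, one involves a variable $x_i^{\sigma_i}$ that the other does not, and it has zero mean in that variable. The terms are therefore orthogonal. Thus $A:=|G_T|^2$ satisfies
$$0\le A\le C_1,\qquad EA=\sum_{V\supseteq T}2^{-|V|}e_V(D)\ge2^{-|T|}e_T(D). \tag{A.1}$$

*Step 2. A single plot.* Put $\Lambda:=C_2[M+(DM)^{1/2}]$, where $C_2\ge\max(C_1,3)$ is a large constant. We show that, given $x^0,x^1$ with $AP\ge\Lambda$, a plot of size $P$ adds $T$ to the list with probability at least $1/2$.

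Write $h(U)$, $b(U)$ and $w_r(U)$ for sums over $i\in U$, and consider $\omega=h(T)$. By (6), the conditional mean of $\hat S_r$ given $x^0,x^1,h,b$ is
$$S_r=\sum_{U:\,h(U)=h(T)}(-1)^{b(U)+w_r(U)}G_U=(-1)^{b(T)+w_r(T)}(G_T+Z_r),$$
where $Z_r$ collects the terms with $U\ne T$. Averaging over $b$ removes the cross terms in $|Z_r|^2$, and $\Pr(h(U)=h(T))=2^{-\ell}$ for $U\ne T$. Hence
$$E|Z_r|^2\le C_12^{-\ell}\le C_1/P. \tag{A.2}$$

Fix $r\ge1$ and suppose that $|Z_0|^2$ and $|Z_r|^2$ are at most $A/16$. Then
$$(-1)^{w_r(T)}\langle S_0,S_r\rangle=\langle G_T+Z_0,\ G_T+Z_r\rangle\ge7A/16 .$$
The vectors $\hat S_0$ and $\hat S_r$ are conditionally independent, with covariance matrices $\Sigma_0\le C_1I/P$ and $\Sigma_r\le C_1MI/P$. The conditional variance of their inner product is
$$S_r^\top\Sigma_0S_r+S_0^\top\Sigma_rS_0+\mathrm{tr}(\Sigma_0\Sigma_r)\le C(AM/P+DM/P^2).$$
By (A.2) and the Markov and Chebyshev inequalities, the $r$th bit of (7) differs from $w_r(T)$ with probability at most
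$$C\Big[\frac M{AP}+\frac{DM}{(AP)^2}\Big]\le\frac\rho4,$$
provided that $C_2$ is large enough. By Markov's inequality, more than $\rho M$ bits are wrong with probability at most $1/4$. Otherwise the decoder returns $T$.

In a confirmation run, $\chi_T(\sigma)\varphi_D(Y)$ has conditional mean $G_T$. Since $M\ge\ell$, we have $A\ge\Lambda/P\ge2(2\ell D)^{1/2}/P$. By Lemma A.1(ii), confirmation fails with probability at most $n^{-18}$. This proves the claim.

*Step 3. Summation over scales.* Put $P_j:=2^jM$, $a_j:=\Lambda/P_j$ and $q_j:=\lfloor N_0/P_j\rfloor$. We show that
$$\Pr(T\notin\mathcal L)\le\exp\{1/4-N_0EA/(8\Lambda)\}. \tag{A.3}$$
If $M>N_0$, then $N_0EA<\Lambda$ and (A.3) is trivial.

Otherwise let $J$ be the largest $j$ with $P_j\le N_0$. Then $J<\ell$ and $a_J\le2\Lambda/N_0$, and $q_j\ge N_0a_j/(2\Lambda)$ for $j\le J$. Since $A\le C_1\le a_0$,
$$A\le a_J+2\sum_{j=0}^Ja_jI(A\ge a_j).$$
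Taking expectations yields
$$\sum_{j=0}^Jq_j\Pr(A\ge a_j)\ge\frac{N_0(EA-a_J)}{4\Lambda}\ge\frac{N_0EA}{4\Lambda}-\frac12 .$$
The plots are independent, and by Step 2 a plot of size $P_j$ succeeds with probability at least $\Pr(A\ge a_j)/2$. This proves (A.3). Now (A.1) and $M\le C\ell\log m$ give (13).

For (b), note that the decoder is called at most $2n^2(2\ell+1)<n^3$ times. Given the points $x^0,x^1$, its outputs are independent of the confirmation runs. If a nonempty $T$ lies in no $V$ with $e_V>0$, then $G_T=0$ almost surely by (A.1). Lemma A.1(i) and the union bound give (b).

The same count bounds $|\mathcal L|$. All vectors in (5) and (7) have dimension $O(n^2)$. If any plot is used, then $M\le n$, so each decoding takes $n^{O(1)}$ operations. This verifies (c). Theorem 3 is proved.

**Proof of Theorem 1.** The list has at most $n^3$ members, each with at most $n^3$ functions and $n^2$ blocks. This gives the computing time.

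Condition on the screening runs and consider a block of a listed component. Omit the index $B$, and put $z:=v/n$ and $\mu:=e/(e+z)$. The mean $\tilde\theta$ uses at least $n(1-1/\ell)$ runs and is independent of $\hat\mu$. Therefore
$$\begin{aligned}E\{|\hat\mu\tilde\theta-\theta|^2\mid\hat\mu\}&\le(1+2/\ell)[(1-\hat\mu)^2e+\hat\mu^2z]\\&=(1+2/\ell)\Big[e-\frac{e^2}{e+z}+(\hat\mu-\mu)^2(e+z)\Big].\end{aligned}$$
Since $\bar e\ge0$, we have $|\hat\mu-\mu|\le|\bar e-e|/(e+z)$. Lemma A.1 applies to $W_B$ by Assumptions 1–2. On its event,
$$(\hat\mu-\mu)^2(e+z)\le C\min(e,\ \ell n/P_*^2)\le C\min(e,\ \ell^5/n).$$
Off that event the left side is at most $e+z\le Cn^2$. There are at most $n^5$ listed blocks, so these events contribute at most $C/n$ in total. Parseval's identity now gives
$$E\{\|\hat f-f\|^2\mid\mathcal L\}\le(1+2/\ell)R_n(f)+2\sum_{T\notin\mathcal L}\Gamma_T+C\sum_B\min(e_B,\ell^5/n)+C/n. \tag{A.4}$$

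It remains to bound $\Gamma_T\Pr(T\notin\mathcal L)$. We may assume that $s:=|T|<\ell$, since otherwise $\Gamma_T=0$. Put
$$\zeta:=\max\{e_T(D)/\tau_s(D):\ D=1,2,4,\dots,2^\ell\}.$$
By (13), $\Pr(T\notin\mathcal L)\le2\exp(-c\zeta)$.

For each such $D$, consider the blocks of $T$ whose largest response frequency lies in $(D/2,D]$. Their total energy is at most $e_T(D)\le\zeta\tau_s(D)$. Each has $v_B\ge L_B/C_1\ge cD/\ell$, because its response band contains at least $cD/\ell$ frequencies. Their contribution to $\Gamma_T$ is therefore at most
$$\min\{\zeta\tau_s(D),\ C\ell n\zeta^2\tau_s^2(D)/D\}.$$
Use the first bound when $D\le\log m$ and the second otherwise. Summing over $D$ and using $N\le n$, we get
$$\Gamma_T\le C(\zeta+\zeta^2)\,4^s\ell^8\,nN^{-2}\log m .$$
The function $(\zeta+\zeta^2)\exp(-c\zeta)$ is bounded, and $\Gamma_T\le e_T$. Hence
$$\Gamma_T\Pr(T\notin\mathcal L)\le C\min(e_T,\ 4^s\ell^8nN^{-2}\log m).$$
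Substitution in (A.4) verifies (9). Theorem 1 is proved.

**Proof of Theorem 2.** Take $D:=\lceil(N/(\log m)^{1/2})^{2/(4\alpha+1)}\rceil$, which is at most $n^2$. Only subsets of $S$ have $e_T>0$. By (11), (13) and the boundedness of $\zeta\exp(-c\zeta)$,
$$E\sum_{T\notin\mathcal L}e_T\le QD^{-2\alpha}+C2^s\tau_s(D)\le C\ell^3\Delta(N,\log m). \tag{A.5}$$

By Theorem 3(b), $\hat S\subset S$ outside an event of probability $n^{-10}$. Because of the truncation, that event contributes at most $n^{-8}$ to the MISE. Since $n\ge C_1$, truncation never increases the loss.

Condition on screening runs with $\hat S\subset S$. Let $f^\circ$ be the conditional density of $Y$ given $X_{\hat S}$ in an ordinary run. It is bounded by $C_1$. It is also the best approximation of $f$ by a function of $(y,x_{\hat S})$ in the norm weighted by the marginal design density $p_S$. Comparing it with $1+\sum_{T\subset\hat S}f_T$ gives
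$$\|f^\circ-f\|^2\le C_1^2\sum_{T\not\subset\hat S}e_T\le C_1^2\sum_{T\notin\mathcal L}e_T. \tag{A.6}$$

The marginal density $p_{\hat S}$ satisfies Assumption 2. By Jensen's inequality, its values $v_B$ do not exceed those of $p_S$. The subsets of $S$ have at most $C\ell^{2s+2}$ blocks. Thus (A.4), applied to $(Y,X_{\hat S})$, bounds the conditional MISE of the untruncated estimate about $f^\circ$ by
$$(1+2/\ell)R_n^S(f^\circ)+C\ell^{2s+7}/n .$$
The representation of $R_n^S$ as a minimum over weights implies
$$R_n^S(f^\circ)^{1/2}\le R_n^S(f)^{1/2}+\|f^\circ-f\| .$$
Combine these bounds by Minkowski's inequality, use $(a+b)^2\le(1+1/\ell)a^2+(1+\ell)b^2$, and apply (A.5)–(A.6). This gives (12). At most $2^\ell\le2n$ subsets are used, which gives the computing time. Theorem 2 is proved.

**Proof of Theorem 4.** Define $\kappa$ by
$$\kappa^{2\alpha+d}=\frac{nQ(\alpha+d)(2\alpha+d)}{\alpha dV_d},$$
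and put $\mu_k:=(1-(|k|/\kappa)^\alpha)_+$. Sums below run over $k\in\mathbb Z^d$ with nonzero response frequency. Equivalently, they run over the real trigonometric products $\psi_k$ in the response and $s$ covariates. Approximating sums by integrals gives
$$n^{-1}\sum_k\mu_k\sim\Psi_n,\qquad n^{-1}\kappa^{2\alpha}\sum_k\mu_k(1-\mu_k)\to Q. \tag{A.7}$$

(a) Give each block the largest of its weights $\mu_k$. Every block with positive weight satisfies the cutoff for large $n$, because $\kappa^d=o(n)$. The squared bias is at most $Q\kappa^{-2\alpha}$.

Within a block, $|k|$ varies by a factor of at most $1+1/\ell$. The variance term is therefore at most $(1+o(1))n^{-1}\sum_k\mu_k^2$. By (A.7), $R_n(f)\le(1+o(1))\Psi_n$ uniformly over $\mathcal W$.

The sum over blocks in (A.4) is at most $C\ell^{2s+7}/n=o(\Psi_n)$. Condition (11) holds on $\mathcal W$, and $\Gamma_T\le e_T$. Thus (A.4) and (A.5) give (15).

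(b) Fix the relevant covariates and $\epsilon\in(0,1/8)$. Let $\xi_k$ be i.i.d. with a smooth compactly supported density that has mean 0, variance 1 and Fisher information at most $1+\epsilon$. For $|k|<\kappa$ set
$$\theta_k:=\lambda_k\xi_k,\qquad \lambda_k^2:=\frac{(1-\epsilon)\mu_k}{n(1-\mu_k)},\qquad u_\theta:=\sum_k\theta_k\psi_k .$$
Choose a smooth function $\eta$ with $|\eta|\le2\epsilon$, $|\eta'|\le1$, and $\eta(t)=t$ for $|t|\le\epsilon$. Then
$$f_\theta:=1+\eta(u_\theta)-\int\eta(u_\theta)\,dy$$
is a conditional density, and $f_\theta\ge1-4\epsilon$.

Under any sequential design the scores of successive runs are martingale differences. The Fisher information about $\theta_k$, averaged over the prior, therefore satisfies
$$I_k\le(1-4\epsilon)^{-1}\sum_{l=1}^nE\int\psi_k^2(y,X^{(l)})\,dy ,$$
where $X^{(l)}$ is the $l$th predictor.

Group the functions $\psi_k$ that differ only in the choices between sine and cosine. Within a group, $\lambda_k$ is constant and the average of $\psi_k^2$ is identically 1. The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk for $\theta_k$ from below by $[I_k+(1+\epsilon)\lambda_k^{-2}]^{-1}$. Jensen's inequality within groups then gives
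$$E\sum_k(\hat\theta_k-\theta_k)^2\ge\sum_k\Big[\frac n{1-4\epsilon}+\frac{1+\epsilon}{\lambda_k^2}\Big]^{-1}\ge(1-4\epsilon)n^{-1}\sum_k\mu_k . \tag{A.8}$$

It remains to check that the prior is essentially supported on $\mathcal W$. We have $\sum_k\lambda_k^2\le C\kappa^{-\alpha}$. By Bernstein's inequality for trigonometric polynomials, $\sup|u_\theta|$ is at most twice the maximum of $|u_\theta|$ over a grid of $O(\kappa^d)$ points. Hoeffding's inequality then shows that $\sup|u_\theta|\le\epsilon$ with probability $1-o(n^{-1})$.

The sum $\sum_k|k|^{2\alpha}\theta_k^2$ has mean $(1-\epsilon+o(1))Q$. It consists of $O(\kappa^d)$ independent terms of size $O(\kappa^{-d})$, so it is at most $Q$ with probability $1-o(n^{-1})$. On these two events, $f_\theta=1+u_\theta\in\mathcal W$.

Given any estimator of $f$, let $\hat\theta_k$ be its Fourier coefficients truncated to the range of the prior. The loss in (A.8) is then bounded, and the exceptional events contribute $o(n^{-1})$. Using (A.7) and letting $\epsilon\to0$ proves (b). Theorem 4 is proved.

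**Proof of Theorem 5.** The argument combines a random-sign prior (Ingster and Suslina 2003) with the orthogonality argument for statistical queries (Blum et al. 1994).

*The prior.* Put $a:=\min\{1,\Delta(N,H)\}$, $D:=\lfloor a^{-1/(2\alpha)}\rfloor$ and $e:=c_1a$, where $c_1$ is a small constant. With independent uniform signs $\xi_j$, let
$$u(y):=(2e/D)^{1/2}\sum_{j=1}^D\xi_j\cos(2\pi(2j-1)y).$$
The grid argument used above gives $\Pr(\sup|u|>1)\le CD\exp(-c/e)$, which is at most $1/2$ for small $c_1$. Condition the prior on $\sup|u|\le1$. Independently, choose a uniform set $T$ of size $s$, and put
$$f(y|x):=1+u(y)\prod_{i\in T}\cos(2\pi x_i).$$
Then $\|f-1\|^2=2^{-s}e$. Since $eD^{2\alpha}\le c_1$, we have $f\in\mathcal W$ for small $c_1$.

By (10), either $a\le2H/N$ or $a\le2(H^{1/2}/N)^{4\alpha/(4\alpha+1)}$. Together with $D\ge a^{-1/(2\alpha)}/2$, this gives, for small $c_1$,
$$\min\{Ne,\ N^2e^2/(2D)\}\le H/4. \tag{A.9}$$

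*A surrogate experiment.* Let the controlled runs follow $f$, but generate the ordinary data, or exact answers to the queries, from the conditional density 1. Let $\tilde f$ be the procedure's output. For any square-integrable function, a subscript $V$ denotes its orthogonal projection on the space of components of type $V$ in (3).

Define a family $\mathcal J$ of $s$-sets. For Type I, include all $s$-subsets of the covariates that were read. For Type II, include every $s$-set $V$ such that $\|q_V\|>\delta$ for some query $q$. By Bessel's inequality, each query contributes at most $\delta^{-2}$ sets. In both cases add one $s$-set that maximizes $\|\tilde f_V\|$. Then $|\mathcal J|\le K'+1$.

On the event $T\notin\mathcal J$, the real and surrogate experiments can be made to coincide. For Type I, the response and any covariates not including all of $T$ are independent and uniform under $f$. For Type II, $|\langle q,f-1\rangle|\le\|q_T\|\le\delta$, so the surrogate answers are admissible.

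On the same event, $\|\tilde f-f\|\ge\|f-1\|/2$, since otherwise $T$ would be the unique maximizer of $\|\tilde f_V\|$. It therefore suffices to prove that $\Pr(T\in\mathcal J)\le1/2$ in the surrogate experiment.

*Information in the controlled runs.* Given $T$, the surrogate experiment can be simulated from $N$ i.i.d. draws with density $1+u$, without knowing $u$. For a run at $x$, put $z:=\prod_{i\in T}\cos(2\pi x_i)$. With probability $|z|$ use the next draw, shifted by $1/2$ modulo 1 if $z<0$. Otherwise use an independent uniform variable. Since $u(y+1/2)=-u(y)$, the response has density $1+zu$, as required.

If the $N$ draws are uniform instead, the simulated record has a law $P_0$ that does not depend on $T$. Let $P_T$ be the law of the surrogate record given $T$, averaged over $u$, and let $u'$ be an independent copy of $u$. The data-processing inequality and Jensen's inequality give
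$$\mathrm{KL}(P_T,P_0)\le\log E(1+\langle u,u'\rangle)^N\le\log\{4\cosh^D(Ne/D)\}\le\log4+H/4 .$$
The factor 4 accounts for conditioning both copies of the prior. The last step uses $\log\cosh t\le\min(t,t^2/2)$ and (A.9).

If the record had law $P_0$ independently of $T$, the event $T\in\mathcal J$ would have probability at most $\exp(-H)$. Applying the data-processing inequality to this event yields
$$\Pr(T\in\mathcal J)\le\frac{\log2+\log4+H/4}{H}\le\frac12 .$$
The Bayes risk is therefore at least $2^{-s}e/8$. Theorem 5 is proved.

## References

- Blais, E. (2009), "Testing Juntas Nearly Optimally," *Proceedings of the 41st ACM Symposium on Theory of Computing*, 151–158.
- Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994), "Weakly Learning DNF and Characterizing Statistical Query Learning Using Fourier Analysis," *Proceedings of the 26th ACM Symposium on Theory of Computing*, 253–262.
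- Cevher, V., Kapralov, M., Scarlett, J. and Zandieh, A. (2017), "An Adaptive Sublinear-Time Block Sparse Fourier Transform," *Proceedings of the 49th ACM Symposium on Theory of Computing*, 702–715.
- Comminges, L. and Dalalyan, A.S. (2012), "Tight Conditions for Consistency of Variable Selection in the Context of High Dimensionality," *The Annals of Statistics*, 40, 2667–2696.
- Dalalyan, A., Ingster, Y. and Tsybakov, A. (2014), "Statistical Inference in Compound Functional Models," *Probability Theory and Related Fields*, 158, 513–532.
- DeVore, R., Petrova, G. and Wojtaszczyk, P. (2011), "Approximation of Functions of Few Variables in High Dimensions," *Constructive Approximation*, 33, 125–143.
- Dodis, Y., Ostrovsky, R., Reyzin, L. and Smith, A. (2008), "Fuzzy Extractors: How to Generate Strong Keys from Biometrics and Other Noisy Data," *SIAM Journal on Computing*, 38, 97–139.
- Efromovich, S. (2007), "Conditional Density Estimation in a Regression Setting," *The Annals of Statistics*, 35, 2504–2535.
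- Efromovich, S. (n.d.), "Dimension Reduction and Oracle Optimality in Conditional Density Estimation and Actuarial Application," manuscript, University of Texas at Dallas.
- Feldman, V. (2007), "Attribute-Efficient and Non-adaptive Learning of Parities and DNF Expressions," *Journal of Machine Learning Research*, 8, 1431–1460.
- Gill, R.D. and Levit, B.Y. (1995), "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," *Bernoulli*, 1, 59–79.
- Goldreich, O. (2017), *Introduction to Property Testing*, Cambridge: Cambridge University Press.
- Goldreich, O. and Levin, L.A. (1989), "A Hard-Core Predicate for All One-Way Functions," *Proceedings of the 21st ACM Symposium on Theory of Computing*, 25–32.
- Hall, P., Racine, J. and Li, Q. (2004), "Cross-Validation and the Estimation of Conditional Probability Densities," *Journal of the American Statistical Association*, 99, 1015–1026.
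- Ingster, Y.I. and Suslina, I.A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, New York: Springer.
- Justesen, J. (1972), "A Class of Constructive Asymptotically Good Algebraic Codes," *IEEE Transactions on Information Theory*, 18, 652–656.
- Kearns, M. (1998), "Efficient Noise-Tolerant Learning from Statistical Queries," *Journal of the ACM*, 45, 983–1006.
- Lafferty, J. and Wasserman, L. (2008), "Rodeo: Sparse, Greedy Nonparametric Regression," *The Annals of Statistics*, 36, 28–63.
- Nguyen, M.-L.J., Lacour, C. and Rivoirard, V. (2021), "Adaptive Greedy Algorithm for Moderately Large Dimensions in Kernel Conditional Density Estimation," arXiv:2106.14669.
- Pinsker, M.S. (1980), "Optimal Filtering of Square-Integrable Signals in Gaussian Noise," *Problems of Information Transmission*, 16, 120–133.
- Sobol', I.M. (2001), "Global Sensitivity Indices for Nonlinear Mathematical Models and Their Monte Carlo Estimates," *Mathematics and Computers in Simulation*, 55, 271–280.
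- Tyagi, H. and Vybíral, J. (2019), "Learning General Sparse Additive Models from Point Queries in High Dimensions," *Constructive Approximation*, 50, 403–455.
- Valiant, G. (2015), "Finding Correlations in Subquadratic Time, with Applications to Learning Parities and the Closest Pair Problem," *Journal of the ACM*, 62, Article 13.
- Yang, Y. and Tokdar, S.T. (2015), "Minimax-Optimal Nonparametric Regression in High Dimensions," *The Annals of Statistics*, 43, 652–674.
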